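# Minimum-Norm ReLU Networks Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that interpolate noisy labels are routinely tested on inputs unlike their training inputs. For linear interpolators the effect is well understood: a shift can be beneficial or malignant, and a small rescaling changes the risk by a small factor. Much less is known when features are learned. We study two-layer ReLU networks of minimum weight norm that interpolate $n$ noisy labels on a curved $d$-dimensional manifold in $\mathbb R^p$. Their mean absolute error on the source distribution is at most polylogarithmic in $n$. We prove that once the test inputs are perturbed by Gaussian noise of any fixed size, their excess risk is at least $n^{3/d-3/p-o(1)}$. The same can happen under shifts that help every linear predictor. The bound holds for all networks of nearly minimum norm, and the exponent is sharp for that class. The cause is norm minimization: an interpolating network whose norm is larger by a factor $O(\sqrt{\log n})$ has vanishing target risk.

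## 1 Introduction

A trained model is seldom evaluated on exactly the distribution it was trained on. Test inputs may be noisier, or measured on a slightly different scale. Large models also fit their noisy training labels exactly, so it matters how interpolation and distribution shift interact.

Mallinar, Zane, Frei and Yu [MZFY24] studied this question for the linear minimum-norm interpolator (MNI). They classified shifts as *beneficial* or *malignant* using ratios of target to source eigenvalues. In their experiments, neural networks followed this classification when the input dimension exceeded the sample size. With more samples than dimensions, even the nominally beneficial shifts hurt. They left the analysis of shallow ReLU networks open.

We analyze this second regime. The dimension is fixed, the sample size grows, both layers are optimized, and the inputs lie on a manifold. We find a failure mechanism with no linear counterpart. The cheapest way to fit noise uses about $n$ isolated neurons that happen to correlate unusually well with it. Their contributions nearly cancel on the manifold, but they are too far apart to cancel in the surrounding space.

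**Summary of contributions.**

- We prove that every interpolating network of nearly minimum norm has target excess risk at least $n^{3/d-3/p-o(1)}$. The result covers any smooth positive source density on any sufficiently curved closed manifold of dimension $d\ge4$. It assumes no Gaussian model for the features.
- We construct networks of nearly minimum norm that attain this exponent, and networks of slightly larger norm whose target risk vanishes.
- We determine the minimum interpolation norm up to a factor $1+o(1)$.
- We show that the linear taxonomy does not extend to these networks. Slightly shrinking the test inputs, which helps every linear predictor, can multiply their error by a power of $n$.

### 1.1 Prior Work and Comparisons to this Work

**Interpolation under distribution shift:** Besides [MZFY24], there are bounds for general target covariances [TWFJ25] and precise asymptotics for linear and random feature regression [TAP21, PDT24, SBS24]. These estimators are linear in the labels and use fixed features. To our knowledge, ours are the first sharp rates under shift for interpolating networks with learned features.

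**Minimum-norm networks in-distribution:** Joshi, Vardi and Srebro [JVS24] treat univariate regression. There the absolute error stays bounded while the squared error diverges, even without shift. We therefore compare source and target in absolute error. Kornowski, Yehudai and Shamir [KYS23] treat classification in dimension one and in dimension much larger than $n$. Li, Shi and Zhou [LSZ26] treat noiseless interpolation on a ball.

**Non-Euclidean interpolators:** Minimizing the weight norm is an $\ell_1$ problem over a continuum of neurons. Sharp results for $\ell_1$ interpolation use Gaussian features [KZSS21, WDY22], and can fail for other features [BS26]. Our factor $\sqrt{\log n}$ corresponds to the logarithm in [WDY22].

**Robustness:** Fitting noise is known to create sensitivity to worst-case perturbations [SDKT21, BS21]. Our perturbations are random and independent of the network. For data on a linear subspace, Melamed, Yehudai and Vardi [MYV23] show that weight decay reduces sensitivity in the orthogonal directions. On a curved manifold, we find that minimizing the norm creates such sensitivity.

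## 2 Preliminaries

### 2.1 Networks and Their Norm

For $\theta=(w,b)\in\mathbb R^{p+1}$ put $g_\theta(x)=w\cdot x+b$. A *network* is a function
$$f_\mu(x)=\int_{\mathbb S^p}g_\theta(x)_+\,d\mu(\theta),\qquad x\in\mathbb R^p,$$
where $\mu$ is a finite signed measure. Its norm $\|f\|$ is the least total variation $\|\mu\|$ of a measure representing it.

This is the usual weight decay penalty. For a finite network $\sum_k a_k(w_k\cdot x+b_k)_+$, minimizing $\frac12\sum_k(a_k^2+|w_k|^2+b_k^2)$ over rescalings of the neurons gives $\sum_k|a_k||\theta_k|$.

### 2.2 Source and Target Data

**Definition 1** (Regression on a manifold). Let $M\subset\mathbb R^p$ be a compact connected smooth submanifold without boundary, of dimension $d$, where $4\le d<p$. The source distribution $P$ has a smooth positive density $\rho$ on $M$. We observe
$$y_i=f^*(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $x_i\sim P$ and $\xi_i\sim N(0,1)$ are independent and $\sigma>0$. Here $f^*$ is any fixed network, for example a linear function. Test inputs have distribution $Q$, with the same regression function $f^*$.

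**Assumption 2.1.**

1. *(Curvature)* There are $C$ and $\kappa\in(0,1]$ such that $P(\operatorname{dist}(x,L)\le t)\le Ct^{1+\kappa}$ for all $t>0$ and all affine subspaces $L$ of codimension two.
2. *(Full-dimensional target)* $Q$ has a density bounded below on a bounded connected open set $\Omega$ whose closed convex hull contains $M$.

The first condition holds with $\kappa=1/2$ if $M$ has at least three nonzero principal curvatures in every normal direction. Indeed, stationary phase then gives $|\widehat P(k)|\le C|k|^{-3/2}$, and one integrates this over the disc of radius $1/t$ normal to $L$. Examples include ellipsoids and products of spheres of dimension at least three.

The second condition holds for every nondegenerate Gaussian, and for $P$ convolved with Gaussian noise of any fixed positive variance.

### 2.3 Min-Norm Interpolators and Target Excess Risk

An *interpolant* is a network with $f(x_i)=y_i$ for all $i$. Let $\widehat N_n$ be the least norm of an interpolant. An interpolant is *$\varepsilon$-minimal* if $\|f\|\le(1+\varepsilon)\widehat N_n$. By Carathéodory's theorem the minimum is attained with $n+1$ neurons. Thus every interpolant of least weight decay penalty at any width $\ge n+1$ is $0$-minimal.

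For a distribution $D$, the mean absolute error and the excess risk are
$$L(f,D)=\mathbb E_{x\sim D}|f(x)-f^*(x)|,\qquad R(f,D)=\mathbb E_{x\sim D}(f(x)-f^*(x))^2\ge L(f,D)^2 .$$

## 3 Main Theorems

All limits are as $n\to\infty$ with everything else fixed, and Assumption 2.1 is in force. Put
$$\Delta=\frac3d-\frac3p>0 .$$
Appendix B outlines the argument, and Appendices C–F contain the proofs.

**Theorem 3.1** (Source and target error). *For every $\gamma>0$ there is $\varepsilon>0$ such that, with probability tending to one, every $\varepsilon$-minimal interpolant $f$ satisfies*
$$L(f,P)\le\sigma\log^2n,\qquad L(f,Q)\ge\sigma n^{\Delta/2-\gamma},\qquad R(f,Q)\ge\sigma^2n^{\Delta-2\gamma}.$$

The statement is uniform over interpolants. It is therefore unaffected by the width, by the choice among minimizers, or by a small optimization error.

**Theorem 3.2** (Tightness, and the role of the norm).

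1. *There are interpolants $f_n$ with $\|f_n\|/\widehat N_n\to1$ in probability such that, for large $n$ and all $x\in\mathbb R^p$,*
$$\mathbb E(f_n(x)-f^*(x))^2\le\sigma^2(1+|x|^2)\,n^{\Delta}.$$
2. *There are interpolants $f_n'$ with $\|f_n'\|/\widehat N_n=O_{\mathbb P}(\sqrt{\log n})$ such that $\mathbb E\,R(f_n',Q)\to0$ whenever $Q$ has a bounded density.*

For targets with a finite second moment, the exponent in Theorem 3.1 thus cannot be improved. Both theorems rest on knowing the cost of interpolation with its exact constant.

**Theorem 3.3** (Cost of interpolation). *There is $K=K(M,P)\in(0,\infty)$, given by the variational formula (5), such that*
$$\frac{\widehat N_n}{\sigma N_n}\to1\ \text{ in probability},\qquad\text{where}\quad N_n=K\sqrt{\frac{d\,n^{1+3/d}}{2(p-d)\log n}} .$$

### 3.1 Consequences for the Taxonomy of Shifts

In [MZFY24], a shift that scales down all covariance eigenvalues is beneficial. For networks, such a shift can be malignant by an unbounded factor.

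**Corollary 3.4** (A beneficial shift becomes malignant). *Let $M$ be an ellipsoid centered at the origin in $\mathbb R^p$, $p\ge5$, and let $f^*$ be linear. Fix $\delta\in(0,1)$. Let $Q$ be the law of $\alpha x$, where $x\sim P$ and $\alpha$ is independent and uniform on $[1-\delta,1]$.*

1. *Every linear predictor satisfies $L(f,Q)=(1-\delta/2)L(f,P)$.*
2. *For every $\gamma>0$, with probability tending to one, every minimum-norm interpolating network satisfies $L(f,Q)\ge n^{3/(2p(p-1))-\gamma}L(f,P)$.*

*Proof.* The first claim is homogeneity. For the second, apply Theorem 3.1 with $\Omega$ the open shell between $(1-\delta)M$ and $M$. ∎

Some curvature is necessary. If the inputs fill a region of a linear subspace, the weights of a minimum-norm network lie in that subspace. Orthogonal perturbations then have no effect.

## 4 Conclusion and Future Work

For minimum-norm networks, sensitivity to covariate shift depends on the gap between intrinsic and ambient dimension. Covariance matrices do not detect it. The damage is also tied to the last logarithmic factor of norm minimization.

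Several questions remain. Our exponent is sharp for nearly minimal networks, but the exact minimizer may be worse. We conjecture that its target risk is $n^{3/d+o(1)}$. We bound the mean error, and do not show that most test points have large error. The results are asymptotic, assume Gaussian label noise, and concern near-global minimizers. It would be valuable to know whether gradient methods come close enough to the minimum for the effect to appear.

## A Key results from prior work and technical lemmas

By homogeneity we take $\sigma=1$. Subtracting $f^*$ changes norms by $O(1)=o(N_n)$, so we also take $f^*=0$. The label vector is then $\xi\sim N(0,I_n)$. Put
$$h=n^{-1/d},\qquad u=\sqrt{2(p-d)\log(1/h)},\qquad\text{so that}\quad e^{-u^2/2}=nh^p,\quad N_n=K\sqrt{nh^{-3}}/u .$$

The symbol $\lesssim$ hides constants, and $\lessapprox$ also hides powers of $\log n$. These, and the varying constant $c>0$, may depend on anything fixed before $n\to\infty$. *Overwhelming probability* means $1-O(n^{-k})$ for every $k$.

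We write $\nabla g_\theta$ for the gradient along $M$, and $\delta(\theta,\theta')=\min_\pm|\theta\pm\theta'|$. Let $B=1+\max_M|x|$ and $\Theta=\mathbb S^{p-1}\times[-B,B]$, with measure $dw\,db$.

We use the following standard facts.

- **(F1)** The Gaussian measure of an intersection of centered slabs is at least the product of their measures [Šid67].
- **(F2)** If $H$ is $1$-Lipschitz, then $\mathbb P(H(\xi)-\mathbb EH(\xi)\ge t)\le e^{-t^2/2}$.
- **(F3)** If $H$ is Lipschitz with values in a Euclidean space, then $\mathbb E|H(\xi)-\mathbb EH(\xi)|^q\le C_q\mathbb E\|DH(\xi)\|_{HS}^q$ for $q\ge2$ [Pis86].
- **(F4)** For $|x|,|x'|\le B$, the kernel $\int_\Theta g_\theta(x)_+g_\theta(x')_+\,d\theta$ is a polynomial plus a multiple of $|x-x'|^3$ [Bac23, Proposition 3].
- **(F5)** A sufficiently smooth compactly supported $G$ on $\mathbb R^p$ has the representation [OWSS20]
$$G(y)=\iint q_G(w,\tau)(w\cdot y+\tau)_+\,d\tau\,dw,\qquad q_G(w,\tau)=c_p\int_{\mathbb R}\widehat G(rw)|r|^{p+1}e^{-ir\tau}dr .$$

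By Plancherel, $G\mapsto q_G$ is a multiple of an isometry from $\dot H^{(p+3)/2}$ onto the even functions in $L^2(\mathbb S^{p-1}\times\mathbb R)$. Integration by parts gives $|q_G|\le C_G(1+|\tau|)^{-p-1}$, where $C_G$ is polynomial in $\|G\|_{C^{p+3}}$ and the radius of the support.

**Lemma A.1** (Slabs). *Uniformly over $\theta,\theta'$ in $\mathbb S^p$, or in $\Theta$, and over $t,\eta\in(0,1)$,*
$$\int|\nabla g_\theta|^2\,\mathbf 1\{|g_\theta|\le t\}\,dP\lesssim t,\tag{1}$$
$$P\big(|g_\theta|\le t,\ |g_{\theta'}|\le t,\ |\nabla g_\theta|\ge\eta\big)\lesssim t\,\eta^{-2}\big(t/\delta(\theta,\theta')\big)^\kappa.\tag{2}$$

*Proof.* Let $[g]_t$ be $g=g_\theta$ clipped to $[-t,t]$. Green's formula gives $\int_M\nabla[g]_t\cdot\nabla g=-\int_M[g]_t\operatorname{div}\nabla g\lesssim t$. This proves (1).

Put $t'=t/\delta(\theta,\theta')$. If $t'$ exceeds a small constant, (2) follows from (1). Otherwise, suppose the set in (2) is nonempty. On it, $g_\vartheta=O(t')$ for every unit $\vartheta\in\operatorname{span}(\theta,\theta')$. As $M$ is bounded, each such $g_\vartheta$ has ambient gradient of length $\gtrsim1$. Hence the set lies within $O(t')$ of an affine subspace of codimension two.

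Move the set along $\nabla g/|\nabla g|$ for times in $[0,c\eta t']$. The Jacobian stays comparable to one, and $g$ increases at rate at least $\eta/2$. This produces $\gtrsim\eta^2t'/t$ disjoint copies within $O(t')$ of the subspace. Their total measure is $\lesssim t'^{1+\kappa}$ by Assumption 2.1, which gives (2). ∎

## B Overview of proof techniques

At the resolution $h$ of the sample, there are about $h^{-p}$ distinguishable neurons. Once their smooth parts are removed, about $n$ of them correlate with the noise at the level of $u$ standard deviations. We call these *peaks*.

Appendix D builds an interpolant mostly from peaks. Appendix E builds a dual certificate showing that nothing cheaper exists. Appendix C shows that the two constants agree. Consequently, a nearly minimal network places almost all its weight on peaks, with prescribed signs.

The parameter space has dimension $p$, so the peaks are about $n^{-1/p}$ apart. A ridge-shaped test function of slightly smaller width detects one peak and ignores the rest. We add these test functions with the prescribed signs. The sum correlates with the network, yet is uniformly small because the signs cancel. This forces a large $L^1(\Omega)$ norm.

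## C The limiting variational problem

### C.1 The problem on a tangent space

Let $Y$ be a Poisson process of unit intensity in $\mathbb R^d$. A finitely supported signed measure $\nu$ is *admissible* if it annihilates polynomials of degree at most $d+3$. Define
$$e_\nu(v)=\int\nu\big((v\cdot y+\tau)_+\big)^2d\tau=\frac1{2\pi}\int_{\mathbb R}|\widehat\nu(rv)|^2r^{-4}dr .$$
This function of $v$ is even and homogeneous of degree three. For a finite measure $\alpha$ on $\mathbb S^{d-1}$, put
$$\|\nu\|_\alpha^2=\int e_\nu\,d\alpha,\qquad\Phi(\alpha)=\mathbb E\sup_\nu\big[2\nu(\{0\})-\|\nu\|_\alpha^2\big],\tag{3}$$
where $\nu$ ranges over admissible measures on $Y\cup\{0\}$. The functional $\Phi$ is nonincreasing in $\alpha$. Let $d\omega$ be the uniform measure on $\mathbb S^{d-1}$.

**Lemma C.1.** *Let $\alpha\ge c_0\,d\omega$ with $c_0>0$. Then $\Phi(\alpha)\lesssim1/c_0$. If $\beta$ is singular, then $\Phi(\alpha+\beta)=\Phi(\alpha)$. Also, $\Phi(\alpha)-\Phi(\alpha+\beta)\to0$ as $\|\beta\|\to0$, uniformly in such $\alpha$.*

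*Proof.* Let $r_y$ be the nearest-neighbor distance of $y$, capped at one. Let $\chi_y$ be a standard bump of height one and radius $r_y/3$ at $y$. For integer $s$, disjointness gives
$$\Big\|\sum_y c_y\chi_y\Big\|_{H^s}^2\lesssim\sum_y c_y^2r_y^{d-2s}.$$
Complex interpolation extends this to $s=(d+3)/2$. Since $\|\nu\|_{d\omega}$ is a multiple of the $\dot H^{-s}$ norm, duality gives
$$\|\nu\|_\alpha^2\ge\sum_y\nu(\{y\})^2/W_y,\qquad W_y=Cc_0^{-1}r_y^{-3}.\tag{4}$$
We have $\mathbb EW_0<\infty$ because $d\ge4$. This proves the first claim.

Let $Y_R=Y\cap[0,R]^d$. Let $\Gamma_\alpha$ be the form $\|\nu\|_\alpha^2$ on the admissible subspace of $\ell_2(Y_R)$. Then
$$\operatorname{tr}\Gamma_\alpha^{-1}=\sum_{y\in Y_R}\sup_\nu\big[2\nu(\{y\})-\|\nu\|_\alpha^2\big].$$
The Mecke formula and monotone convergence give $\Phi(\alpha)=\lim_{R\to\infty}R^{-d}\,\mathbb E\operatorname{tr}\Gamma_\alpha^{-1}$.

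Fix $\eta>0$, and let $\beta$ be singular or of sufficiently small mass. We claim that, for large $R$, $\Gamma_\beta\le\eta$ on a subspace of expected codimension at most $\eta R^d$. A nonnegative form of trace $T$ has at most $T/\eta$ eigenvalues above $\eta$. So it suffices to make the trace per point and the codimension per unit volume both small.

First require $\nu$ to annihilate all functions that are affine on each cube of a grid of large side $t$. This costs codimension $O(R^d/t^d)$. In $\widehat\nu(r\omega)$, the exponentials can now be replaced by numbers of size $O(\min(1,r^2t^2))$. The trace per point is thus $O(t^3\|\beta\|)$, which settles the case of small mass.

For singular $\beta$, discard a part of the frequency integral with arbitrarily small trace per point. The remaining frequencies $r\omega$ lie in a compact Lebesgue-null set not containing zero. For fixed $\eta'$ and $t'\to\infty$, this set is covered by $o(t'^d)$ balls of radius $\eta'/t'$. For each center $k$, require $\nu$ to annihilate $e^{-ik\cdot y}$ on each cube of a grid of side $t'$. This costs codimension $o(1)R^d$, and the exponentials can now be replaced by numbers of size $O(\eta')$. The claim follows.

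Let $j$ be the resulting codimension. By (4), the ordered eigenvalues of $\Gamma_\alpha^{-1}$ are dominated by the ordered $W_y$. The min-max principle therefore gives, for every $T>0$,
$$\operatorname{tr}\Gamma_\alpha^{-1}-\operatorname{tr}\Gamma_{\alpha+\beta}^{-1}\le\sum_{y\in Y_R}(W_y-T)_++jT+\eta T^2|Y_R| .$$
Take expectations and divide by $R^d$. Let $R\to\infty$, then $\eta\to0$, then $T\to\infty$. ∎

**Lemma C.2.** *Let $J:\mathbb R^d\to\mathbb R^p$ be linear and injective, and let $\beta$ be continuous, positive and even on $\mathbb S^{p-1}$. Suppose $\|\nu\|_\alpha^2=\int e_\nu(J^\top w)\beta(w)\,dw$. Then, almost surely,*
$$\inf\Big\{\iint q_G^2/\beta\ :\ G\in C_c^\infty,\ G(0)=1,\ G|_{JY}=0\Big\}\le\sup_\nu\big[2\nu(\{0\})-\|\nu\|_\alpha^2\big].$$

*Proof.* Call the supremum $S$, so that $|\nu(\{0\})|^2\le S\|\nu\|_\alpha^2$. The Riesz representation theorem gives an even $q$ with $\iint q^2/\beta\le S$ and
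$$\iint q(w,\tau)\,\nu\big((w\cdot Jy+\tau)_+\big)\,d\tau\,dw=\nu(\{0\})$$
for all admissible $\nu$. Define
$$g(y)=\iint q(w,\tau)\big[(w\cdot y+\tau)_+-\tau_+-\mathbf 1_{\tau>0}\,w\cdot y\big]\,d\tau\,dw .$$
By Cauchy–Schwarz, $|g(y)|\lesssim\|q\|_2|y|^{3/2}$. Every admissible $\nu$ annihilates $g\circ J-\mathbf 1_{\{0\}}$, so this function agrees with a polynomial on $Y\cup\{0\}$. The directions of distant points of $Y$ are dense, so the growth bound forces the polynomial to be affine. Hence $g+A$ has the required values for some affine $A$.

Let $\chi_R=\chi(\cdot/R)$ be a smooth cutoff equal to one near zero. Suppose first that $q=q_G$ with $G\in C_c^\infty$. Then $g$ is $G$ minus its first-order Taylor polynomial. Splitting $G$ into frequencies below and above one gives $\|\chi_1g\|_{\dot H^{(p+3)/2}}\lesssim\|q\|_2$. By scaling, the same bound holds for every $\chi_R$. Moreover, $\chi_R$ times an affine function has norm $O(R^{-1/2})$.

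Thus $q_{\chi_R(g+A)}\to q$ in $L^2$ for these $q$. Density and the uniform bound extend this to every even $q\in L^2$. Finally, mollify $\chi_R(g+A)$ and correct finitely many values by small bumps. ∎

### C.2 The problem on the manifold

Choose an open set $U\subset M$ of full measure that carries a smooth orthonormal frame. Let $J_x:\mathbb R^d\to T_xM$ be this frame multiplied by $\rho(x)^{-1/d}$. For each $\theta$, define a measure $A_\theta$ on $U\times\mathbb S^{d-1}$ by
$$\int\psi\,dA_\theta=\int_{U\cap\{g_\theta=0,\ \nabla g_\theta\ne0\}}\psi\Big(x,\frac v{|v|}\Big)\frac{|v|^3\rho(x)}{|\nabla g_\theta|}\,d\mathcal H^{d-1}(x),\qquad v=J_x^\top w .$$

Let $A_\theta^\eta$ include a continuous cutoff that vanishes for $|\nabla g_\theta|\le\eta$ and equals one for $|\nabla g_\theta|\ge2\eta$. By (1) and the coarea formula, $\int_{g_\theta=0}|\nabla g_\theta|\lesssim1$. Hence $\|A_\theta-A_\theta^\eta\|\lesssim\eta$. By the implicit function theorem, $A_\theta^\eta$ is weak-* continuous in $\theta$, and therefore so is $A_\theta$. Put $A_m=\int A_\theta\,dm(\theta)$.

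A *flat rule* of range $R$ measurably assigns to $Y\cap B(0,R)$ an admissible measure on this set and the origin, of total variation at most $R$. A *rule* is a finite sum $\ell_x=\sum_i\chi_i(x)\ell^{(i)}$, where the $\ell^{(i)}$ are flat rules and $\chi_i\in C_c(U)$. For a rule, put $S(x,\omega,r)=\mathbb E|\widehat{\ell_x}(r\omega)|^2/(2\pi r^4)$ and
$$\operatorname{val}=\int\mathbb E\,\ell_x(\{0\})\,dP,\qquad V(\theta)=\iint S\,dr\,dA_\theta,\qquad\widetilde V(\theta)=\int\Big[\inf_\tau\int S\,(1+\cos r\tau)\,dr\Big]dA_\theta .$$
The functions $V$ and $\widetilde V$ are continuous and even, and $0\le\widetilde V\le2V$. By separability of $L^2$, a countable family of rules approximates every triple $(\operatorname{val},V,\widetilde V)$ uniformly.

For probability measures $m$ on $\mathbb S^p$, define
$$F(m)=\sup_{\text{rules}}\Big[2\operatorname{val}-\int V\,dm\Big]=\sup_{\text{rules}}\frac{\operatorname{val}^2}{\int V\,dm},\qquad K^2=\inf_mF(m).\tag{5}$$
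Any rule with $\operatorname{val}\ne0$ shows that $K>0$. For uniform $m$ we have $A_m\gtrsim P\otimes d\omega$, so $K<\infty$ by Lemma C.1.

The best distribution $m$ of neurons may be singular. The next lemma shows that it can be smoothed at little cost.

**Lemma C.3.** *For every $\varepsilon>0$ there is a measure $m'$ with a continuous, positive, even density and mass at most $1+\varepsilon$, such that $A_{m'}=P(dx)\,\alpha'_x(d\omega)$ and*
$$\int\Phi(\alpha'_x)\,dP\le K^2+2\varepsilon .$$

*Proof.* Choose $m$ with $F(m)\le K^2+\varepsilon$. Write $A_m$ as $P(dx)\alpha_x(d\omega)$ plus a measure carried by a $P$-null set of $x$. We first show that
$$\int\Phi(\alpha_x)\,dP\le F(m).\tag{6}$$
By truncation, the supremum in (3) may be taken outside the expectation and over a countable list of flat rules starting with zero. Partition $U$ according to which of the first $k$ rules is best for $\alpha_x$, using zero on the null set. Approximate the indicators of the pieces by uniformly bounded functions in $C_c(U)$, in $L^1$ of both $P$ and $A_m$. Letting $k\to\infty$ gives (6).

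Let $a$ be the density of the absolutely continuous part of $A_m$ with respect to $P\otimes d\omega$. Next we find continuous probability densities $m_k$ such that the densities $a_k$ of $A_{m_k}$ satisfy $\|(a-a_k)_+\|_1\to0$.

Let $m_\delta$ be a mollification of $m$ at scale $\delta$. Fix $\eta$, work over a compact subset of $U$, and let $a_\delta$ be the density of $A^\eta_{m_\delta}$. The hyperplanes through $x$ with tangential normal direction $\omega$ form a family of dimension $p-d$. So a unit mass of $m$ at $\theta$ contributes at most $C\delta^{-p}\delta^{p-d}$ to $a_\delta$ at $z=(x,\omega)$. If it contributes at all, its hyperplane crosses $M$ transversally within $O(\delta)$ of $x$, and $A_\theta(B(z,C\delta))\gtrsim\delta^{d-1}$. Therefore
$$a_\delta(z)\le C\delta^{1-2d}A_m(B(z,C\delta))=b_\delta(z)+b'_\delta(z),$$
where $b_\delta$ and $b'_\delta$ come from the absolutely continuous and singular parts of $A_m$.

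The space of pairs $z$ has dimension $2d-1$. Hence the $b_\delta$ are uniformly integrable, and every weak-* limit of the $b'_\delta$ is singular. Along a subsequence, $\min(a_\delta,b_\delta)$ converges weakly in $L^1$. Since $A^\eta_{m_\delta}\to A^\eta_m$, the limit dominates the density of $A^\eta_m$. By Mazur's lemma, convex combinations converge in $L^1$. Letting $\eta\to0$ and exhausting $U$ produces the $m_k$.

Let $m'$ be $m_k$ plus $\varepsilon$ times the uniform measure, so that $\alpha'_x\ge(a_k+c\varepsilon)\,d\omega$. Lemma C.1 and bounded convergence give
$$\limsup_k\int\Phi(\alpha'_x)\,dP\le\int\Phi\big((a+c\varepsilon)d\omega\big)\,dP=\int\Phi(\alpha_x+c\varepsilon\,d\omega)\,dP\le F(m),$$
where the last step uses (6). Symmetrizing $m'$ does not change $\Phi(\alpha'_x)$. ∎

## D Proof of the upper bounds

**Proposition D.1.** *There are interpolants $f_n$ with $\mathbb E\|f_n\|\le(1+o(1))N_n$ and, for large $n$, $\mathbb Ef_n(x)^2\le(1+|x|^2)n^\Delta$ for all $x$. There are also interpolants $f'_n$ with $\mathbb E\|f'_n\|^2\lesssim nh^{-3}$ and $\sup_x\mathbb Ef'_n(x)^2\lessapprox1$, which vanish at distance greater than $h\log n$ from $M$.*

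*Proof.* Fix a small $\varepsilon$ and take $m'$ from Lemma C.3. Define a continuous positive function $\bar m$ on $\mathbb S^{p-1}\times\mathbb R$ by requiring $\int H\,dm'=\iint H\bar m\,dw\,db$ for all $H$ homogeneous of degree two. Then $\iint|\theta|^2\bar m\le1+\varepsilon$. Put $\beta_x(w)=\bar m(w,-w\cdot x)$. The coarea formula gives
$$\|\nu\|^2_{\alpha'_x}=\int e_\nu(J_x^\top w)\beta_x(w)\,dw .$$

**Step 1: an interpolant linear in the noise.** Let $r_j=\min(1,\min_{i\ne j}|x_i-x_j|/h)$, so that $\mathbb P(r_j<t)\lesssim t^d$. Call $j$ *regular* if $r_j\ge\log^{-2}n$.

For regular $j$, let $G_j$ minimize $\iint q_G^2/\beta_{x_j}$ among functions supported in $\overline B(0,\log n)$ that satisfy
$$G(0)=1,\qquad G\big((x_i-x_j)/h\big)=0\ \ (i\ne j),\qquad\|G\|_{H^{2p+4}}\le\log^{4p+9}n .$$
A standard bump of radius $r_j$ is feasible. For other $j$, let $G_j$ be that bump. In both cases the objective is $O(r_j^{-3})$, which is uniformly integrable.

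Given $x_j=x$, the rescaled neighbors converge in law to $J_xY$. Couple them so that they converge almost surely. Each competitor in Lemma C.2 then becomes feasible after a correction tending to zero. The reverse Fatou lemma gives
$$\limsup_n\mathbb E\iint q_{G_j}^2/\beta_{x_j}\le K^2+2\varepsilon.\tag{7}$$

Put $f'_n(x)=\sum_j\xi_jG_j((x-x_j)/h)$. This function interpolates, and has the stated support and pointwise bound. By (F5), its coefficient at $\theta\in\mathbb S^{p-1}\times\mathbb R$ is
$$h^{-2}\sum_j\xi_j\,q_{G_j}\big(w,g_\theta(x_j)/h\big).$$
The part with $|b|>B$ has norm $\lessapprox h^{p-1}\sum_j|\xi_j|$, which is negligible. Cauchy–Schwarz on $\Theta$ then gives $\mathbb E\|f'_n\|^2\lesssim nh^{-3}$. It also shows that the irregular indices contribute expected norm $\lesssim\sqrt{nh^{-3}}/\log n=o(N_n)$.

We leave these two negligible parts unchanged. The remaining coefficient on $\Theta$ is $\sqrt{nh^{-3}}\,Z_\theta$, where
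$$Z_\theta=\langle z_\theta,\xi\rangle,\qquad z_\theta=(nh)^{-1/2}\Big(q_{G_j}\big(w,g_\theta(x_j)/h\big)\mathbf 1\{j\text{ regular}\}\Big)_{j\le n}.$$
By (7), the decay in (F5), and continuity of $\bar m$,
$$\limsup_n\mathbb E\int_\Theta|z_\theta|^2/\bar m\le K^2+2\varepsilon.\tag{8}$$
With overwhelming probability, the bumps have polylogarithmic overlap. Interpolating between integer Sobolev norms and using (F5) then gives
$$\int_\Theta\langle z_\theta,v\rangle^2d\theta\lessapprox|v|^2/n\qquad(v\in\mathbb R^n).\tag{9}$$

**Step 2: decorrelation.** Put $a=\varepsilon/(2p)$ and $\eta=h^{\kappa a/5}$. Let $z''_\theta$ retain the coordinates of $z_\theta$ for which $|g_\theta(x_j)|>h/\eta$ or $|\nabla g_\theta(x_j)|<\eta$. Then $\int|z''_\theta|^2\lessapprox\eta$. Define
$$\Theta_0=\big\{\theta:\ 1/\log n\le|z_\theta|\le\log n,\ \ |z''_\theta|\le\eta^{1/4}\big\}.$$
By (8) and Markov's inequality, $\mathbb E\int_{\Theta\setminus\Theta_0}|z_\theta|\lesssim1/\log n=o(1/u)$.

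Apply (2) with $t=h/\eta$. With overwhelming probability, the same bound holds for the empirical measure, for all $\theta,\theta'$, up to an additive $h^{3/2}$. This follows from Hoeffding's inequality on a polynomially fine net, after doubling $t$ and halving $\eta$. Hence, for $\theta,\theta'\in\Theta_0$ with $\delta(\theta,\theta')\ge h^{1-a}$,
$$|\langle z_\theta,z_{\theta'}\rangle|\lessapprox\eta^{1/4}+\eta^{-4}h^{\kappa a}+h^{1/2}\le h^c.\tag{10}$$
If (9) or (10) fails, take $f_n=f'_n$. This contributes negligibly to the expected norm. Otherwise condition on the inputs.

**Step 3: moving the weight to peaks.** Let $u'=(1-\varepsilon)u$, let $\phi$ be the standard normal density, and put
$$\psi(t)=\frac{\operatorname{sign}(t)\,\mathbf 1\{|t|>u'\}}{2\phi(u')}.$$
For standard normal $\zeta$,
$$\mathbb E\,\zeta\psi(\zeta)=1,\qquad\mathbb E|\psi(\zeta)|\le1/u',\qquad\mathbb E\psi(\zeta)^2\lesssim e^{u'^2/2}.$$
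The normalized Hermite coefficients are $\psi_k=\mathrm{He}_{k-1}(u')/\sqrt{k!}$ for odd $k$, and zero for even $k$.

Define $W_\theta=|z_\theta|\psi(Z_\theta/|z_\theta|)-Z_\theta$ on $\Theta_0$, and $W_\theta=0$ elsewhere. If $\varrho$ is the correlation of $Z_\theta$ and $Z_{\theta'}$, then on $\Theta_0\times\Theta_0$,
$$\mathbb EW_\theta W_{\theta'}=|z_\theta||z_{\theta'}|\sum_{k\ge3}\psi_k^2\varrho^k .$$
For pairs covered by (10), this is $\lessapprox|\varrho|^3$ in absolute value. Indeed, each fixed coefficient is polylogarithmic, and $\sum_k\psi_k^2\lesssim h^{-p}$ controls the tail. For fixed $\theta$, the remaining $\theta'$ occupy measure $O(h^{p(1-a)})$. By (9) and Schur's test, the covariance operator of $W$ on $L^2(\Theta)$ satisfies
$$\|\operatorname{Cov}W\|\lessapprox h^c/n+h^{p(1-a)-(p-d)(1-\varepsilon)},\qquad\text{so}\qquad\|\operatorname{Cov}W\|\le n^{-1-c}.\tag{11}$$

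**Step 4: restoring interpolation.** Partition $\Theta$ into $O(n)$ cells of diameter at most $n^{-1/p}$. Let $\Pi$ project $L^2(\Theta)$ onto the span of the cellwise linear functions and the $n$ functions $\theta\mapsto g_\theta(x_i)_+$. Define
$$f_n(x)=f'_n(x)+\sqrt{nh^{-3}}\int_\Theta\big((I-\Pi)W\big)_\theta\,g_\theta(x)_+\,d\theta .$$
This function interpolates. Since $\Pi$ has rank $O(n)$, (11) gives $\mathbb E\|\Pi W\|_2^2\lesssim n^{-c}$. Using Cauchy–Schwarz and (8),
$$\frac{\mathbb E\|f_n\|}{\sqrt{nh^{-3}}}\le\frac1{u'}\,\mathbb E\int_\Theta|\theta||z_\theta|\,d\theta+o(1/u)\le\frac{K+O(\varepsilon)}u .$$

For fixed $x$, the function $\theta\mapsto g_\theta(x)_+$ is linear on every cell where $g_\theta(x)$ does not change sign. The other cells have total measure $O(n^{-1/p})$, and on them the function is $O((1+|x|)n^{-1/p})$. So its squared distance from the range of $\Pi$ is $O((1+|x|^2)n^{-3/p})$. By (11),
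$$\mathbb E\big(f_n(x)-f'_n(x)\big)^2\lesssim(1+|x|^2)\,n^{\Delta-c}.$$
Let $\varepsilon\to0$ sufficiently slowly. ∎

## E Proof of the lower bounds

### E.1 The dual field

Fix a rule. Around $x_j$, use the coordinates $y$ in which the tangential component of $x-x_j$ is $hJ_{x_j}y$. Applying $\ell_{x_j}$ to the nearby sample points gives a signed measure $\ell_j$ on the sample. By Taylor's theorem,
$$|\ell_j(H)|\lesssim h^{d+4}\|H\|_{C^{d+4}(B(x_j,Ch))}.\tag{12}$$
For $\theta\in\mathbb S^p$, now put
$$z_\theta=(nh^3)^{-1/2}\big(\ell_j(|g_\theta|/2)\big)_{j\le n},\qquad\Lambda_{ji}=\ell_j(\{x_i\}).$$
By (12), replacing $|g_\theta|/2$ by $(g_\theta)_+$ changes the value of $\ell_j$ by only $O(h^{d+4})$.

**Lemma E.1.** *Fix $a\in(0,1/2)$ and write $\delta=\delta(\theta,\theta')$. With probability tending to one, uniformly in $\theta,\theta'$:*

1. $|z_\theta|^2=V(\theta)+o(1)$.
2. *If $\delta\le h^{1-a}$, then* $\langle z_\theta,z_{\theta'}\rangle\ge\widetilde V(\theta)-V(\theta)-o(1)$.
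3. *If $\delta\ge h^{1-a}$, then* $\langle z_\theta,z_{\theta'}\rangle=o(1)$.
4. *If $\delta\le2h/\log^3n$, then* $|z_\theta-z_{\theta'}|\lesssim1/\log n$.
5. $\int\langle z_\theta,v\rangle^2d\theta\lessapprox|v|^2/n$ *for all $v$.*
6. $\|\Lambda\|\lessapprox1$ *and* $\operatorname{tr}\Lambda=n(\operatorname{val}+o(1))$.

*Proof.* Drop the terms $j$ with more than $\log^2n$ neighbors within $Ch$. With overwhelming probability there are none. After this truncation, moving one input changes $\langle z_\theta,z_{\theta'}\rangle$ by $O(\log^2n/(nh))$. McDiarmid's inequality and a fine net give uniform deviations $\lessapprox n^{-1/2}h^{-1}\le h$. For claims 1–4 it therefore suffices to compute expectations.

At $x=x_j$, with $v=J_x^\top w$,
$$\ell_j(|g_\theta|/2)=h\,\ell_x\big((v\cdot y+g_\theta(x)/h)_+\big)+O(h^2).$$
The remainders contribute a vector of length $O(\sqrt h)$ to $z_\theta$. The main term is $O(h|\nabla g_\theta|)$, and vanishes unless $|g_\theta|\lesssim h|\nabla g_\theta|$. By (1), $\mathbb E|z_\theta|^2\lesssim1$, and points with $|\nabla g_\theta|\le2\eta$ contribute $O(\eta+h)$ to this quantity.

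For claims 1 and 2, assume $|\theta-\theta'|=\delta$, since $z_\theta$ is even. The local configuration converges to $Y$ in total variation, uniformly in $x$. Where $|\nabla g_\theta|\ge\eta$, use as coordinates a point $x_0\in\{g_\theta=0\}$ and $\tau=g_\theta/h$. Then
$$g_{\theta'}/h=\tau+g_{\theta'}(x_0)/h+o(1).$$
Integrate over $\tau$, apply Plancherel, and let $\eta\to0$. This gives
$$\mathbb E\langle z_\theta,z_{\theta'}\rangle=\iint S\,\cos\!\Big(\frac{r\,g_{\theta'}(x_0)}{h|v|}\Big)dr\,dA_\theta+o(1),$$
which proves both claims.

By (2), $|\mathbb E\langle z_\theta,z_{\theta'}\rangle|\lesssim\sqrt{\eta+h}+\eta^{-2}(h/\delta)^\kappa$. This proves claim 3.

The main term is Lipschitz in $\theta$. So for $\delta\le h\le\eta$, (1) gives $\mathbb E|z_\theta-z_{\theta'}|^2\lesssim\eta+\delta^2/(h\eta)^2$. Taking $\eta=\log^{-2}n$ proves claim 4.

For claim 5, neurons with $|b|>B|w|$ are negligible by (12). The others can be integrated over $\Theta$ at the cost of a constant. By (F4) and (12),
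$$\Big|\int_\Theta\ell_j\big((g_\theta)_+\big)\,\ell_k\big((g_\theta)_+\big)\,d\theta\Big|\lesssim h^3\big(1+|x_j-x_k|/h\big)^{-d-1}.$$
For nearby pairs this follows instead from Cauchy–Schwarz and the bound on the main term. Every ball of radius $t\ge h$ contains $\lessapprox(t/h)^d$ inputs, so Schur's test proves claim 5.

Finally, $\Lambda$ has polylogarithmic absolute row and column sums, and its trace concentrates as above. ∎

### E.2 The certificate and the test function

Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be symmetric compact sets, each in the interior of the next, that exhaust the open set of $\theta\in\mathbb S^p$ whose hyperplane meets $\Omega$. Fix $\gamma>0$ with $1/p+2\gamma<1/d$.

**Proposition E.2.** *For each integer $k$ there are $a,C_1>0$ with the following property. Take any rule and any $\varepsilon\in(0,1/4)$, and put*
$$D=\sqrt V+\varepsilon,\qquad\mathcal G=\{\theta\in\operatorname{int}\mathcal K_k:\ V<2,\ \widetilde V>2/k\}.$$
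*With probability tending to one, there are functions $X,\Psi$ on $\mathbb S^p$ and a function $T$ supported in $\Omega$ such that:*

1. *$|X|\le(1+2\varepsilon)u$. If $f_\mu$ interpolates and $\|\mu\|\le2N_n$, then $\int DX\,d\mu\ge(\operatorname{val}-\varepsilon)\sqrt{nh^{-3}}$.*
2. *$|\Psi|\le C_1$, and $\int Tf_\mu\,dx=\int\Psi\,d\mu$ for all $\mu$. Wherever $|X|\ge(1-a)u$, we have $\Psi\operatorname{sign}X\ge\mathbf 1_{\mathcal G}/C_1-\varepsilon$.*
3. $|T|\le n^{1/2+3/(2p)+4\gamma}$.

It is essential that $a$ and $C_1$ depend on neither the rule nor $\varepsilon$.

*Proof.* We take $a$ small in terms of $\gamma,k,d,p$. Constants in exponents $O(a)$ depend only on $d$ and $p$. Condition on inputs satisfying Lemma E.1. Put $\zeta_\theta=z_\theta/D(\theta)$, so that $|\zeta_\theta|\le1$, and put $\pi_0=nh^p=e^{-u^2/2}$.

Choose a set $\mathcal T$ of $\lceil h^{-p}\log^{3p+2}n\rceil$ independent uniform points of $\mathbb S^p$. With probability tending to one:

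- $\mathcal T$ is $(h/\log^3n)$-dense.
- For $r\ge h$, every ball of radius $r$ contains $\lessapprox(r/h)^p$ of its points.
- For $r\ge h$ and $x\in\Omega$, the band $\{\theta:|g_\theta(x)|\le r\}$ contains $\lessapprox rh^{-p}$ of its points.
- By Lemma E.1(5) and the matrix Chernoff bound [Tro12],
$$\sum_{\theta\in\mathcal T}\langle\zeta_\theta,v\rangle^2\lessapprox|v|^2/\pi_0.\tag{13}$$

Fix such a set. Let $\mathcal T_1$ consist of its points in $\mathcal K_{k+1}$ with $V<3$ and $\widetilde V>1/k$. Put
$$s=n^{-1/p-\gamma},\qquad t=n^{-1/p-2\gamma},\qquad\text{so that}\quad h^{1-a}\ll t\ll s .$$
Call a pair of parameters *near* if $\delta\le h^{1-a}$, and *far* otherwise.

**Step 1: isolating the peaks.** Let $\mathcal C$ be the set of $v\in\mathbb R^n$ that satisfy the following slab constraints.

- **(C1)** $|\langle\zeta_\theta,v\rangle|\le(1+\varepsilon)u$ for $\theta\in\mathcal T$.
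- **(C2)** $|\langle\zeta_\theta\pm\zeta_{\theta'},v\rangle|\le2(1-4a)u$ for far pairs in $\mathcal T$ with $\delta\le s$.
- **(C3)** $|\langle\zeta_\theta-\zeta_{\theta'},v\rangle|\le2(1-4a)u$ for near pairs in $\mathcal T_1\times\mathcal T$.
- **(C4)** $|\langle z_\theta-z_{\theta^\circ},v\rangle|\le1$ for $\theta$ in an $n^{-3}$-net of polynomial size, where $\theta^\circ$ is a nearest point of $\mathcal T$.

By Lemma E.1, the vectors in (C2) have squared length at most $2+o(1)$, and those in (C3) at most $4(1-1/(9k))$. Up to factors $n^{o(1)}$, the expected numbers of constraints (C1), (C2), (C3) violated by $\xi$ are therefore at most
$$h^{-p}\pi_0^{(1+\varepsilon)^2},\qquad h^{-2p}s^p\pi_0^{2(1-4a)^2}=n^{1-p\gamma+O(a)},\qquad h^{-p-ap}\pi_0^{(1-4a)^2/(1-1/(9k))}.$$
For small $a$, each is at most $n^{1-c}$. Each constraint (C4) fails with probability at most $e^{-c\log^2n}$.

By (F1), $\mathbb P(\xi\in\mathcal C)\ge\exp(-n^{1-c})$. Let $\xi'$ be the Euclidean projection of $\xi$ onto $\mathcal C$. Applying (F2) to the distance from $\mathcal C$ gives $\mathbb E|\xi-\xi'|^2\lesssim n^{1-c}$. This use of slabs and projection comes from discrepancy theory [Glu89, Rot17].

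Put $X(\theta)=\langle\zeta_\theta,\xi'\rangle$, and assume $|\xi|\le2\sqrt n$. By (C4), every $\theta$ is within $2h/\log^3n$ of a point of $\mathcal T$ where $X$ differs by $o(u)$. Thus (C1) gives the bound on $X$.

If $f_\mu$ interpolates and $\|\mu\|\le2N_n$, then (12) and Lemma E.1(6) give
$$\sqrt{nh^3}\int DX\,d\mu=\sum_j\xi'_j\ell_j(f_\mu)+o(n)=\langle\xi',\Lambda\xi\rangle+o(n)=n\operatorname{val}+o_{\mathbb P}(n).$$
This proves claim 1.

Call $\theta\in\mathcal T$ *active* if $|X(\theta)|\ge(1-3a)u$. By (C2), the active points form clusters of diameter at most $h^{1-a}$, separated by more than $s$. By (C3), $X$ has one sign on any cluster that meets $\mathcal T_1$.

**Step 2: testing each cluster.** Partition $\mathcal T_1$ into cells of diameter at most $c_1t$, such that each ball of radius $t$ meets $O(1)$ cells. Here $c_1$ is a small constant depending on $k$. Choose $\theta_i$ in cell $i$. By compactness of $\mathcal K_{k+1}$, its hyperplane passes through the center of a ball of fixed radius inside $\Omega$. Let $\chi_i\ge0$ be a standard bump on that ball.

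Let $H$ be the $(p+1)$st derivative of a smooth function supported in $(-1,1)$, with $H(0)=1$. Let $T_i$ be the Euclidean Laplacian of $\chi_iH(g_{\theta_i}/t)$. Then $|T_i|\lesssim t^{-2}\mathbf 1\{|g_{\theta_i}|\le t\}$, and integration by parts gives
$$\Psi_i(\theta):=\int T_i\,(g_\theta)_+\,dx=|w|\int_{\{g_\theta=0\}}\chi_i\,H(g_{\theta_i}/t)\,d\mathcal H^{p-1}.$$
With $\delta=\delta(\theta,\theta_i)$, we have
$$\Psi_i(\theta)\gtrsim1\ \text{ if }\delta\le2c_1t,\qquad|\Psi_i(\theta)|\lesssim(1+\delta/t)^{-p-1}.\tag{14}$$
For the first bound, the argument of $H$ is close to zero on the support of $\chi_i$. For the second, suppose $\delta\ge Ct$ and restrict $g_{\theta_i}$ to the hyperplane $\{g_\theta=0\}$. Either its gradient is $\gtrsim\delta$ and we integrate by parts $p+1$ times, or its absolute value exceeds $t$ throughout the support. The constants in (14) depend only on $k$ and $\Omega$.

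Let $\psi$ be smooth, odd and nondecreasing, with bounded derivatives, equal to zero on $[0,(1-3a)u]$ and to one beyond $(1-3a)u+1$. Define
$$a_i=\tanh\Big(\sum_{\theta\in\text{cell }i}\psi(X(\theta))\Big),\qquad T=\sum_ia_iT_i,\qquad\Psi=\sum_ia_i\Psi_i .$$
At any $\theta$, at most one cluster lies within $s/3$, and it meets $O(1)$ cells. By (14), all other clusters together contribute $O((t/s)^{p+1})=o(1)$. This bounds $\Psi$.

If $|X(\theta)|\ge(1-a)u$, the nearby net point is active, and $\psi(X)=\pm1$ there. Every nonzero contribution of its cluster has the sign of $X(\theta)$. If also $\theta\in\mathcal G$, that net point lies in $\mathcal T_1$, and its cell contributes $\gtrsim1$. This proves claim 2.

**Step 3: cancellation in the test function.** The map $\xi\mapsto\xi'$ is odd and $1$-Lipschitz. Hence (F2) gives
$$\mathbb P(\langle v,\xi'\rangle\ge r)\le e^{-r^2/(2|v|^2)}.$$
Apply this to the signed sums of $q$ vectors $\zeta_\theta$ with pairwise far indices. By Lemma E.1(3), for fixed $q$, all these points are active with probability $\lesssim(\pi_0n^{O(a)})^q$. Therefore, for deterministic weights $\omega_\theta\in[0,1]$,
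$$\Big\|\sum_{\theta\text{ active}}\omega_\theta\Big\|_{L^q}\lesssim n^{O(a)}\Big(1+\pi_0\sum_{\theta\in\mathcal T}\omega_\theta\Big).\tag{15}$$
To see this, expand the $q$th power and select a maximal pairwise far subfamily of the indices. Each remaining index has only $O(n^{O(a)})$ possible values.

Fix $x\in\Omega$, and regard $t^2T(x)$ as a smooth odd function $\mathcal F(\xi')$. It involves only the net points in $\mathcal B=\{\theta:|g_\theta(x)|\le Ct\}$. Its derivatives have the form
$$\nabla\mathcal F=\sum_{\theta\in\mathcal B}c_\theta\zeta_\theta,\qquad\nabla^2\mathcal F=\sum_{\theta,\theta'\in\mathcal B\text{ in one cell}}c_{\theta\theta'}\,\zeta_\theta\otimes\zeta_{\theta'}.$$
The coefficients are bounded, and vanish unless their indices are active. By (13),
$$|\mathbb E\nabla\mathcal F|^2\lessapprox\pi_0^{-1}\cdot th^{-p}\cdot\pi_0^2\,n^{O(a)}=t\,n^{1+O(a)}.$$
Each cell has at most $n^{O(a)}$ active points, so
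$$\|\nabla^2\mathcal F\|_{HS}^2\le n^{O(a)}\cdot\#\{\theta\in\mathcal B\text{ active}\}\cdot\max_{\theta\in\mathcal T}\sum_{\theta'\text{ active}}\langle\zeta_\theta,\zeta_{\theta'}\rangle^2 .$$
By (15), the count is at most $tn^{1+O(a)}$ in every fixed $L^q$. By (13) and (15), the maximum is at most $n^{O(a)}$ in every fixed $L^q$; a higher moment absorbs the maximum over $\mathcal T$.

Apply (F3) first to $\nabla\mathcal F(\xi')$, and then to $\mathcal F(\xi')$, which has mean zero. For every fixed $q$, this gives
$$\|T(x)\|_{L^q}\lesssim t^{-3/2}n^{1/2+O(a)}=n^{1/2+3/(2p)+3\gamma+O(a)}.$$
The Lipschitz constant of $T$ is polynomial in $n$. A union bound over a polynomially fine grid, with $q$ large, proves claim 3. ∎

### E.3 Nearly minimal networks have large target error

Apply Proposition E.2 to the countable family of rules, to all $k$, and to rational $\varepsilon$. Consider a deterministic sequence of datasets along which each of these countably many conclusions eventually holds.

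**Claim.** *If $f_{\mu_n}$ interpolates and $\|\mu_n\|/N_n\to A\le1$, then $A=1$, and $\int_\Omega|f_{\mu_n}|\ge n^{\Delta/2-5\gamma}$ infinitely often.*

*Proof.* Pass to a subsequence on which $m_n=|\mu_n|/\|\mu_n\|$ converges weakly to some $m$. Proposition E.2(1), with $\varepsilon\to0$, gives for every rule
$$\operatorname{val}\le AK\int\sqrt V\,dm\le AK\Big(\int V\,dm\Big)^{1/2}.\tag{16}$$
So $F(m)\le A^2K^2$. By (5), $A=1$ and $F(m)=K^2$.

Choose rules from the countable family with $\int V_j\,dm\to1$ and $\operatorname{val}_j\to K$. By (16), $\sqrt{V_j}\to1$ in $L^2(m)$. In particular, $m$-almost every hyperplane crosses $M$ transversally somewhere. It then has points of $M$ on both sides, so it meets $\Omega$ by Assumption 2.1.

The functional $\operatorname{val}$ is linear, and has norm $K$ for the Hilbert seminorm $(\int V\,dm)^{1/2}$. By the parallelogram law, the chosen rules form a Cauchy sequence. Hence their spectra $S_j$ converge in $L^1(A_m\otimes dr)$ to some $S\ne0$.

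For any nonzero integrable $S\ge0$ on $\mathbb R$,
$$\inf_\tau\int S(r)(1+\cos r\tau)\,dr>0,$$
by continuity in $\tau$ and the Riemann–Lebesgue lemma. Therefore $\int\widetilde V_j\,dm$ has a positive limit. Since $\widetilde V_j\le2V_j$ and $V_j\to1$ in $L^1(m)$, there is a single $k$ such that $m(\mathcal G_j)\ge1/k$ for all large $j$. Fix this $k$, and with it $a$ and $C_1$.

Let $\varsigma_n$ be the sign of $\mu_n$. For rule $j$, Proposition E.2(1) gives
$$\limsup_n\int D\Big(1+2\varepsilon-\frac{\varsigma_nX}u\Big)dm_n\le(1+2\varepsilon)\Big(\int\sqrt{V_j}\,dm+\varepsilon\Big)-\frac{\operatorname{val}_j-\varepsilon}K .$$
The integrand is nonnegative. As $j\to\infty$ and $\varepsilon\to0$, both the right side and $m(D\le1/2)$ tend to zero. So, given $\eta>0$, we can fix $j$ and $\varepsilon\le\eta$ such that $\varsigma_nX\ge(1-a)u$ outside a set of $m_n$-measure $\eta$, for all large $n$.

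Since $\mathcal G_j$ is open, Proposition E.2(2) gives
$$\liminf_n\frac1{\|\mu_n\|}\int Tf_{\mu_n}\,dx\ge\frac{1/k-\eta}{C_1}-\eta-C_1\eta,$$
which is positive for small $\eta$. Proposition E.2(3) now gives
$$\int_\Omega|f_{\mu_n}|\gtrsim N_n\,n^{-1/2-3/(2p)-4\gamma}\gtrsim\frac{n^{\Delta/2-4\gamma}}{\sqrt{\log n}} .$$
This proves the claim. ∎

The claim has two probabilistic consequences.

1. For every $\varepsilon>0$, we have $\widehat N_n\ge(1-\varepsilon)N_n$ with probability tending to one.
2. For some $\varepsilon>0$, with probability tending to one, every interpolant of norm at most $(1+2\varepsilon)N_n$ has $\int_\Omega|f|\ge n^{\Delta/2-5\gamma}$.

Suppose the second fails for every $\varepsilon=1/i$. The first $i$ conclusions in our countable list hold together with probability tending to one. So they hold, together with the failure, on some dataset of arbitrarily large size. Choosing one such dataset for each $i$ and passing to a subsequence contradicts the claim. The first consequence follows in the same way.

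The first consequence and Proposition D.1 show that $\widehat N_n/N_n$ and $\|f_n\|/N_n$ both tend to one in probability. This proves Theorems 3.3 and 3.2(1). It also proves Theorem 3.2(2), because $f'_n$ is supported in a set of volume $\lessapprox h^{p-d}$.

The second consequence proves the target bounds in Theorem 3.1, since the density of $Q$ is bounded below on $\Omega$ and $\gamma$ is arbitrary.

## F Proof of the source bound

Put $r=\log^2n$ and $\mathcal H=\{f:\|f\|\le2N_n,\ \|f\|_{L^1(P)}\le r\}$. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$\mathbb E\sup_{f\in\mathcal H}\Big|\|f\|_{L^1(P)}-\frac1n\sum_i|f(x_i)|\Big|\le\frac4n\,\mathbb E\sup_{f\in\mathcal H}\sum_i\epsilon_if(x_i).\tag{17}$$

Partition $M$ into the Voronoi cells of a maximal $t$-separated set, where $t=h\log n$. Let $\Pi$ project $L^2(P)$ onto the functions that are affine in tangent coordinates on each cell. Its kernel is $O(t^{-d})$, and vanishes between different cells. Bernstein's inequality on each cell gives
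$$\frac1n\,\mathbb E\Big\|\sum_i\epsilon_i\Pi(x_i,\cdot)\Big\|_\infty\lesssim\sqrt{\frac{\log n}{nt^d}}=o(1).$$
Thus $\Pi f$ contributes $o(r)$ to (17).

For a single neuron,
$$|(I-\Pi)(g_\theta)_+|\lesssim t\,|\nabla g_\theta|\,\mathbf 1\{|g_\theta|\le Ct\}+t^2 .$$
By (1), its squared $L^2(P)$ norm is $O(t^3)$. Bernstein's inequality and a polynomially fine net of $\mathbb S^p$ show that $(I-\Pi)f$ contributes
$$O\Big(N_n\sqrt{t^3\log n/n}\Big)=O(\log^{3/2}n)=o(r).$$

Hence, with probability tending to one, the supremum on the left of (17) is below $r/2$, and $\frac1n\sum_i|\xi_i|\le1$. Suppose an interpolant of norm at most $2N_n$ had $L^1(P)$ norm above $r$. Scaling it down would give a member of $\mathcal H$ with population norm $r$ and empirical norm at most one, a contradiction. Together with Theorem 3.3, this completes the proof of Theorem 3.1. ∎
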